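# Dominating the Local-linear Estimator at Every Regression Function When the Errors Are Autocorrelated

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether autocorrelation can be used to improve the local linear smoother exactly, and not only to first order. The regressors are i.i.d. and independent of the errors, and moments are conditional on the unordered design. For short-memory linear error processes that have twelve moments and are bounded away from white noise, we give a closed-form estimator with exactly the local linear bias and a strictly smaller variance at every regression function. This holds once the sample is large and the window contains a small share of it, with a threshold that does not depend on the regression function. The estimator uses no knowledge of the error law. For Gaussian errors, the separation from white noise is necessary, and at square-integrable regression functions the asymptotic variance is the least possible for that bias. For Gaussian AR(1) errors with known parameters, an exact improvement exists if and only if the autocorrelation is nonzero and there are at least four observations.

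## 1 Introduction

Serial correlation is a source of information in kernel regression. Let

$$Y_t=m(X_t)+\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$

where the design is random and the errors are stationary. The leading example is the AR(1) process $\epsilon_t=\rho\epsilon_{t-1}+e_t$. In that case the local linear estimator $\tilde m(x)$ has asymptotic variance proportional to $\sigma_e^2/(1-\rho^2)$. Pre-whitening lowers this factor to $\sigma_e^2$; see Xiao et al. (2003), and Su and Ullah (2006) and Martins-Filho and Yao (2009) for related procedures. Linton and Mammen (2008) reach $\sigma_e^2/(1+\rho^2)$. These comparisons are asymptotic, and they require smoothness of $m$ far from $x$.

Yang (2013, Remarks 1 and 3) points out that pre-whitening can increase the bias, so that it need not beat $\tilde m$ at every regression function. That paper seeks a closed-form estimator which keeps the local linear bias and lowers the variance uniformly, to first order. Its estimator discards the responses outside the kernel window before whitening. As Remark 3 below shows, this also discards the first-order gain. The aim nevertheless suggests a sharper question. *Is there an estimator whose bias equals that of $\tilde m$ exactly, and whose variance is smaller for every $m$, at a fixed sample size?*

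We show that there is, when the regressors are i.i.d. and independent of the errors. The main result, Theorem 3.2, covers an unknown and possibly non-Gaussian linear error process, under moment and summability conditions and at all sufficiently large sample sizes. Neither the signs nor the lags of the nonzero autocovariances need be known. The difficulty is that $m$ is unrestricted. At any fixed $T$ it can be rough enough to hide the autocorrelation almost completely, and the estimator must gain there too.

The closest earlier result is the ancillarity paradox of Brown (1990): with three or more random Gaussian regressors of known mean, the least squares intercept can be improved by shrinking the slopes. Spiess (2017) uses the same mechanism to reduce variance without adding bias. Lemma A.1 adapts their idea, with the time order of the design as the ancillary statistic. We also use the shrinkage of James and Stein (1961) and Bock (1975), and its regularized form for non-Gaussian errors (Shinozaki 1984). For independent data, Cheng et al. (2007) and Young et al. (2026) improve local polynomial estimators asymptotically by other means. We know of no earlier exact domination result for kernel regression with autocorrelated errors.

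Section 2 defines the estimators, Section 3 states their properties, and Section 4 concludes. The proofs are in the appendix.

## 2 The Model and the Estimator

Write $\underline Y$, $\underline\epsilon$ and $\underline m$ for the vectors with entries $Y_t$, $\epsilon_t$ and $m(X_t)$. Let $\Sigma$ be the covariance matrix of $\underline\epsilon$, and let $\gamma_j=E\epsilon_t\epsilon_{t+j}$. Fix a point $x$, a kernel $K$ supported on $[-1,1]$ and a bandwidth $h$. The local linear estimator is

$$\tilde m=w'\underline Y .$$

The weights sum to one and vanish outside the window $[x-h,x+h]$, which contains $n_0$ design points. Each $w_t$ is determined by $X_t$ and the unordered design $\mathcal X=\{X_1,\dots,X_T\}$. We consider any $\mathcal X$ with distinct points on which $\tilde m$ is defined.

We say that an estimator $\check m$ **dominates** $\tilde m$ if, for every function $m$,

$$E_{\mathcal X}(\check m)=E_{\mathcal X}(\tilde m)\qquad\text{and}\qquad Var_{\mathcal X}(\check m)<Var_{\mathcal X}(\tilde m). \tag{2}$$

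These moments average over the errors and over the order in which the design points arrive. The bias of $\tilde m$ does not depend on that order, so it is the usual conditional bias. The averaging is needed. Given the ordered design, a nondegenerate Gaussian $\underline Y$ is a complete statistic, and the only estimator with the same bias for all $m$ is $\tilde m$ itself.

Choose integers $n$ and $r$ with $n_0<n\le T/2$ and $1\le r\le n$, and put

$$\kappa=\frac rn+\frac nT,\qquad s^2=\frac{\|w\|^2-1/n}{n-1}.$$

Since $\|w\|^2\ge1/n_0$, we have $s^2>0$. Let $A$ be the set of times at which the $n$ design points nearest to $x$ are observed, and let $B$ be the remaining times. Sort the design points of $B$ and cut them into $r$ consecutive groups whose sizes differ by at most one. Define the following $T\times T$ matrices.

- $Q$ subtracts the group means on $B$ and sets the entries on $A$ to zero.
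- $J$ subtracts the mean on $A$ and sets the entries on $B$ to zero.
- $N_j$ has $(t,t')$ entry one if $|t-t'|=j$, and zero otherwise.

Both $Q$ and $J$ are orthogonal projections. The vector

$$V_j=JN_jQ\underline Y$$

records, for each time in $A$, the centered sum of the residuals $j$ periods earlier and $j$ periods later. Our two estimators have the form $\tilde m-w'u$, where $u$ predicts the errors on $A$ from the responses on $B$.

**Known covariance.** Let $\Gamma=JN_1Q\Sigma J$ and $a=\operatorname{sgn}(\operatorname{tr}\Gamma)\,(|\operatorname{tr}\Gamma|-2\|\Gamma\|)_+$, where $\|\Gamma\|$ is the operator norm. Define

$$\hat m=\tilde m-a\,\frac{w'V_1}{\|V_1\|^2}, \tag{3}$$

with no correction when $a=0$.

**Unknown error law.** Let $L=\max\{2,\lceil\log(1/\kappa)\rceil\}$ and

$$V=(V_1,\dots,V_L),\qquad \hat\gamma_j=\frac{\underline Y'QN_jQ\underline Y}{2T},\qquad \hat a=2n(\hat\gamma_1,\dots,\hat\gamma_L)'.$$

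The first predictor is a plug-in version of (3) with $L$ lags:

$$u_0=\mathbf 1_{\mathcal E}\,V\Big(V'V+\frac nL I\Big)^{-1}\hat a,\qquad \mathcal E=\Big\{\sum_{t\in B}Y_t^2\le TL\Big\}. \tag{4}$$

It delivers the first-order gain, but it may lose a little when $m$ is very rough. We offset this loss with predictors that together gain a little at every $m$.

Call $t\in A$ *eligible* if $t+1,\dots,t+3L$ all belong to $B$. List the eligible times as $t_1<t_2<\cdots$, and let $k$ be half their number, rounded down. If $k<n/4$, set $u_1=\dots=u_L=0$. Otherwise, for each lag $j\le L$, form the vectors in $\mathbb R^k$

$$D_l=k^{-1/2}\big(Y_{t_i+lj}-Y_{t_{i+k}+lj}\big)_{i=1}^k,\qquad l=1,2,3,$$

$$G=\{g(D_2)'g(D_3)\}\,g(D_1),\qquad g(v)=\frac{v}{1+\|v\|^2}. \tag{5}$$

Let $u_j$ have entry $\sqrt k\,G_i$ at time $t_i$, entry $-\sqrt k\,G_i$ at time $t_{i+k}$, and zeros elsewhere. The scalar factor in (5) stands in for the unknown $\gamma_j$. It is useful even when it is far too noisy to reveal the sign of $\gamma_j$, because its second moment falls as fast as its mean when $m$ becomes rougher.

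The feasible estimator is

$$\hat m^*=\tilde m-w'u^*,\qquad u^*=\Big(1-\frac1L\Big)u_0+\frac1{L^4}\sum_{j=1}^Lu_j. \tag{6}$$

## 3 Finite-sample and Asymptotic Properties

We use the following assumptions.

**Assumption 1** *The $X_t$ are i.i.d. with a density $f$ and are independent of the errors, which have mean zero.*

**Assumption 2** *$\epsilon_t=\sum_{j\in\mathbb Z}\psi_je_{t-j}$, where the $e_t$ are i.i.d. with mean zero, $Ee_t^{12}\le M$ and $\sum_j(1+|j|)|\psi_j|\le M$.*

**Assumption 3** *$\sum_{j\ge1}\gamma_j^2\ge1/M$.*

**Assumption 4** *$K$ is a bounded symmetric density, $f$ is continuous and positive at $x$, and $m$ is fixed with $Em(X_t)^2<\infty$. As $T\to\infty$, the nonrandom sequences $h,n,r$ satisfy $h\to0$, $Th\to\infty$, $n/(Th)\to\infty$, $r\to\infty$ and $\kappa\to0$.*

Assumptions 2 and 3 hold, for some $M$, for every autocorrelated stationary ARMA process whose i.i.d. innovations have twelve moments. Assumption 4 is used only for limits. One choice that satisfies it is $n=\lceil T\sqrt h\rceil$ and $r=\lceil\sqrt n\rceil$.

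We begin with known covariance.

**Theorem 3.1** *Suppose Assumption 1 holds and the errors are Gaussian with a known nonsingular $\Sigma$.*

*(i) For every $m$, we have $E_{\mathcal X}(\hat m)=E_{\mathcal X}(\tilde m)$ and*

$$Var_{\mathcal X}(\hat m)\le Var_{\mathcal X}(\tilde m)-s^2E_{\mathcal X}\big(a^2/\|V_1\|^2\big). \tag{7}$$

*(ii) For stationary AR(1) errors, some estimator dominates $\tilde m$ if and only if $\rho\ne0$ and $T\ge4$.*

The estimator for part (ii) is constructed in the proof and does not involve $n$ or $r$. Our main result removes both normality and knowledge of $\Sigma$. Put $\nu=T^{-1}\sum_{t\in B}m(X_t)^2$, which depends only on $m$ and $\mathcal X$.

**Theorem 3.2** *Suppose Assumption 1 holds.*

*(i) There are constants $\kappa_0,c>0$, depending only on $M$, with the following property. If $\kappa\le\kappa_0$, then $\hat m^*$ dominates $\tilde m$ under every error law satisfying Assumptions 2 and 3. Moreover, for every $m$,*

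$$Var_{\mathcal X}(\hat m^*)\le Var_{\mathcal X}(\tilde m)-\frac{c\,(\|w\|^2-1/n)}{L^4(1+\nu)^3}. \tag{8}$$

*(ii) Let $\mathcal F$ be a family of Gaussian laws satisfying Assumption 2 with a common $M$, and suppose $\inf_{\mathcal F}\sum_{j\ge1}\gamma_j^2=0$. Then at no sample size does a single estimator dominate $\tilde m$ under all laws in $\mathcal F$.*

Thus, for Gaussian families satisfying Assumption 2, an exact improvement exists in large samples if and only if the family is bounded away from white noise.

The bound (8) must cover arbitrarily rough functions. At a fixed $m$ the gain is much larger. Let

$$\sigma_*^2=\inf E\Big(\epsilon_0-\sum_{j\ne0}\beta_j\epsilon_j\Big)^2$$

be the interpolation variance, where the infimum is over finite sums. For AR(1) errors, $\sigma_*^2=\sigma_e^2/(1+\rho^2)$.

**Theorem 3.3** *Under Assumptions 1, 2 and 4,*

$$Var_{\mathcal X}(\hat m^*)\le\frac{\sigma_*^2\int K^2}{Th\,f(x)}+o_p\Big(\frac1{Th}\Big). \tag{9}$$

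*For Gaussian AR(1) errors, $\hat m$ satisfies the same bound. For any Gaussian errors satisfying Assumption 2, every estimator with the bias of $\tilde m$ for all $m$ has variance at least*

$$(1-1/T)\,\sigma_*^2\,(\|w\|^2-1/T). \tag{10}$$

*Hence (9) is an equality in the Gaussian case.*

**Remark 1:** For autoregressive errors the constant in (9) is that of Linton and Mammen (2008). Here it is attained together with exact domination, with no change in the bias and no smoothness of $m$. If $m$ is twice continuously differentiable near $x$, the common bias is the familiar $\frac12h^2m''(x)\int v^2K(v)dv+o_p(h^2)$.

**Remark 2:** Theorems 3.1 and 3.2 use only the properties of $w$ listed in Section 2. They therefore hold for local polynomials of any order, including at boundary points.

**Remark 3:** For AR(1) errors, Yang (2013) replaces the diagonal kernel matrix $\underline K$ by $\mathbf 1_xP'\underline KP\mathbf 1_x$. Here $P$ is the bidiagonal whitening matrix and $\mathbf 1_x$ selects the window. Theorem 3.1 of that paper reports the variance factor $\sigma_e^2$. Its proof treats $P\mathbf 1_x\Sigma\mathbf 1_xP'$ as a multiple of the identity, although this matrix has rank $n_0$.

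In fact the two weight matrices differ only at $t=1$ and where two consecutive design points both lie in the window. Under Assumptions 1 and 4 there are $O_p(1+Th^2)$ such entries, each of size $O(1/h)$. The resulting weight vector therefore differs from $w$ by $o_p((Th)^{-1/2})$ in norm. Since $\|\Sigma\|$ is bounded, the variance factor remains $\sigma_e^2/(1-\rho^2)$.

## 4 Conclusion

With an i.i.d. design and under the stated conditions, autocorrelation can be exploited without changing the bias and without increasing the variance at any regression function. For Gaussian errors, this guarantee costs no first-order efficiency.

Two limitations remain. The proofs use the uniformly random order of the design, so they do not cover general serially dependent regressors. Also, we have not optimized $\kappa_0$, and the value given by the proof is very small. At moderate sample sizes the explicit guarantee is (7), which requires Gaussian errors with known covariance.

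## A Technical Appendix

All expectations are conditional on $\mathcal X$, so the design points arrive in uniformly random order. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $M$. We often use $1/n\le\kappa$. Put

$$\Delta(u)=E\big(\|u\|^2-2\underline\epsilon'u\big),\qquad z=Q\underline m,\qquad \tau=\|z\|^2/T.$$

The number $\tau$ does not depend on the order, and $\tau\le\nu$.

### A.1 Two preliminary lemmas

**Lemma A.1** *Let $u$ be a function of $\mathcal X$, $A$ and $(X_t,Y_t)_{t\in B}$, with $Ju=u$ and $E\|u\|^2<\infty$. Then $E(w'u)=0$ and*

$$Var(\tilde m-w'u)=Var(\tilde m)+s^2\Delta(u).$$

**Proof** Condition on $A$, $(X_t)_{t\in B}$ and $\underline\epsilon$. This fixes $u$, while the entries of $w$ on $A$ are a uniform permutation of $n$ fixed numbers with sum one. Hence $Jw$ has conditional mean zero and covariance $s^2J$. The first claim follows.

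The number $w'\underline m$ does not depend on the order. With $\bar\epsilon_A$ the mean of the errors on $A$,

$$\tilde m-w'u-w'\underline m=\bar\epsilon_A+(Jw)'(J\underline\epsilon-u).$$

The second moment of this is $E\bar\epsilon_A^2+s^2E\|J\underline\epsilon-u\|^2$. Subtract the same expression with $u=0$. ∎

**Lemma A.2** *Under Assumptions 1 and 2, for $1\le i,j\le n$:*

*(a) $E(\underline\epsilon'V_j/n-2\gamma_j)^2\le C\kappa(1+\tau)$;*

*(b) $E(\hat\gamma_j-\gamma_j)^2\le C\kappa(1+\tau)^2$;*

*(c) $|E(V_i'V_j)/n-2(\gamma_{i-j}+\gamma_{i+j})|\le C(\kappa+\tau)$.*

**Proof** Assumption 2 gives $E\epsilon_t^{12}\le C$, $\sum_j|\gamma_j|\le C$ and $|\gamma_j|\le C/j$ for $j\ge1$. Also $\underline\epsilon=\Psi e$ for an operator with $\|\Psi\|\le M$. Thus $\|\Sigma\|\le C$, and the variance formula for quadratic forms in independent variables gives

$$Var(\underline\epsilon'H\underline\epsilon)\le C\operatorname{tr}(H'H)\quad\text{for every fixed matrix }H. \tag{11}$$

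Given $A$, the entries of $z$ on $B$ are a uniform permutation of $T-n\ge T/2$ numbers with sum zero. Hence $E(zz'\mid A)\preceq C\tau I$. For entries $z_1,\dots,z_4$ at distinct times in $B$,

$$|Ez_1^2z_2z_3|\le Ez_1^2z_2^2\le C\tau^2,\qquad |Ez_1z_2z_3z_4|=\frac{3|Ez_1^2z_2z_3|}{T-n-3}\le \frac{C\tau^2}T.$$

The expansion of $(z'N_jz)^2$ has $O(T)$ terms with a repeated time and $O(T^2)$ other terms. Therefore

$$E\|JN_jz\|^2\le Cn\tau,\qquad E(z'N_jz)^2\le CT\tau^2. \tag{12}$$

Let $H_j=JN_jQ$, so that $V_j=H_j\underline\epsilon+JN_jz$ and $\operatorname{tr}(H_j'H_j)\le4n$. Let $I_A$ and $I_B$ be the coordinate projections. The matrix $H_j-I_AN_jI_B$ has rank at most $r+1$ and norm at most 4.

On $A$, the vector $I_AN_jI_B\underline\epsilon$ has entries $\epsilon_{t-j}+\epsilon_{t+j}$, except at the $q_j$ times for which $t-j\notin B$ or $t+j\notin B$. A trace is at most rank times norm in absolute value, so

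$$\operatorname{tr}(H_j\Sigma)=2n\gamma_j+O(r+q_j),$$

$$\operatorname{tr}(H_i\Sigma H_j')=2n(\gamma_{i-j}+\gamma_{i+j})+O(r+q_i+q_j).$$

Now $Eq_j\le2jn/T+2n^2/T\le4n^2/T$ and $r+q_j\le2n$. Hence $E(r+q_j)\le4n\kappa$ and $E(r+q_j)^2\le8n^2\kappa$. Conditioning on the order and using (11) and (12) proves (a) and (c).

For (b), write

$$2T\hat\gamma_j=z'N_jz+2z'N_jQ\underline\epsilon+\underline\epsilon'QN_jQ\underline\epsilon.$$

The first two terms have second moments at most $CT\tau^2$ and $CT\tau$. The matrix $QN_jQ-N_j$ has rank at most $4n$. So, given the order, the last term has mean $2T\gamma_j+O(n)$ and variance $O(T)$. This proves (b). ∎

### A.2 Proof of Theorem 3.1

**Part (i).** Condition on the order and suppose $a\ne0$. Then $|\operatorname{tr}\Gamma|>2\|\Gamma\|$, so $\Gamma$ has rank at least three. So does the covariance of the Gaussian vector $V_1$, and therefore $E\|V_1\|^{-2}<\infty$.

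Apply Gaussian integration by parts to $V_1/(\lambda+\|V_1\|^2)$ and let $\lambda\downarrow0$. Since $JV_1=V_1$, this gives

$$aE\frac{\underline\epsilon'V_1}{\|V_1\|^2}=aE\Big\{\frac{\operatorname{tr}\Gamma}{\|V_1\|^2}-\frac{2V_1'\Gamma V_1}{\|V_1\|^4}\Big\}\ge a^2E\|V_1\|^{-2}.$$

Averaging over the order yields $\Delta(aV_1/\|V_1\|^2)\le-E(a^2/\|V_1\|^2)$. Lemma A.1 gives the result. ∎

For part (ii), index the responses and weights by the sorted design points. The weight vector $w$ is then fixed. We observe a uniform permutation $\pi$, which gives the arrival times, and a vector $y$ with

$$y\mid\pi\sim N(\mu,\Sigma_\pi),\qquad (\Sigma_\pi)_{ij}=\Sigma_{\pi(i)\pi(j)}. \tag{13}$$

As $m$ varies, $\mu$ ranges over $\mathbb R^T$. The next lemma follows the method of Stein (1956) for two dimensions.

**Lemma A.3** *In (13), let $\Sigma$ be nonsingular, and let $U=U(y,\pi)$ satisfy*

$$E_\mu\{w'(y-\mu)-U\}^2\le E_\mu\{w'(y-\mu)\}^2\quad\text{for all }\mu.$$

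*Then $U=0$ almost everywhere in each of the following cases:*

*(a) the vectors $\Sigma_\pi w$ lie in a two-dimensional linear subspace;*

*(b) they lie in a two-dimensional affine subspace, and $E_\mu U=0$ for all $\mu$.*

**Proof** The functions $\bar U_\pi(\mu)=E_\mu(U\mid\pi)$ are smooth, and $E_\mu\{(y-\mu)U\mid\pi\}=\Sigma_\pi\nabla\bar U_\pi$. Put $\Phi(\mu)=E\{\bar U_\pi(\mu)\Sigma_\pi w\}$. The hypothesis says that $E_\mu U^2\le2\operatorname{div}\Phi$. By the Cauchy–Schwarz inequality, $\|\Phi\|^2\le C_1\operatorname{div}\Phi$, where $C_1=2E\|\Sigma_\pi w\|^2$.

In both cases $\Phi$ takes values in a fixed two-dimensional linear subspace. On any plane parallel to that subspace, $\operatorname{div}\Phi$ is the planar divergence. Let $\varphi(R)$ be its integral over the disc of radius $R$ about a given point of the plane. The divergence theorem and the Cauchy–Schwarz inequality give $\varphi(R)^2\le C_2R\varphi'(R)$, with $C_2$ depending only on $C_1$.

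If $\varphi(R_0)>0$, then $1/\varphi(R_0)\ge\int_{R_0}^\infty dR/(C_2R)=\infty$, a contradiction. The nonnegative function $\operatorname{div}\Phi$ therefore vanishes, and so does $E_\mu U^2$. ∎

**Part (ii), necessity.** If $\rho=0$, then $\Sigma_\pi$ is constant. If $T\le3$, then $\Sigma_\pi$ takes at most three values, because $\Sigma$ is invariant under time reversal. In either case Lemma A.3(b) excludes domination.

**Part (ii), sufficiency.** Let $\rho\neq0$ and $T\ge4$. Put $c_\pi=(\Sigma_\pi-E\Sigma_\pi)w$, $\Lambda=Ec_\pi c_\pi'$ and $d=\operatorname{rank}\Lambda$. We first show that $d\ge T-1\ge3$.

Let $\mathcal S$ be the space of symmetric matrices with zero diagonal and zero total sum. Under relabeling, $\mathcal S$ is the direct sum of two inequivalent irreducible subspaces, by the standard decomposition of functions on unordered pairs (Diaconis 1988). One consists of the matrices with zero row sums. The other consists of those with off-diagonal entries $v_i+v_j$, where $\sum_i v_i=0$.

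The matrix $\Sigma-E\Sigma_\pi\in\mathcal S$ belongs to neither subspace. Indeed, its first two row sums differ by $\gamma_0(\rho-\rho^{T-1})\ne0$, and

$$\Sigma_{12}+\Sigma_{34}-\Sigma_{13}-\Sigma_{24}=2\gamma_0\rho(1-\rho)\ne0.$$

Its relabelings therefore span $\mathcal S$. It follows that $\Lambda v=0$ if and only if $v_iw_j+v_jw_i$ has a common value for all $i\ne j$. There are two cases.

- If $w$ has at least three nonzero entries, a common value of zero forces $v=0$. The kernel then has dimension at most one.
- Otherwise $w$ has two zero entries, so the common value is zero and $v$ vanishes wherever $w$ does. If two entries of $v$ remain, they satisfy one nontrivial linear relation. Again the kernel has dimension at most one.

Now add to $y$ a conditionally independent $N(0,\|\Sigma\|I-\Sigma_\pi)$ vector. The result $y^+$ is $N(\mu,\|\Sigma\|I)$ and is independent of $\pi$. With $\Lambda^\dagger$ the Moore–Penrose inverse, define

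$$\phi(v)=\frac{(d-2)\Lambda^\dagger v}{v'\Lambda^\dagger v},\qquad U^+=c_\pi'\phi(y^+),\qquad \theta=E\frac{(d-2)^2}{(y^+)'\Lambda^\dagger y^+}\in(0,\infty).$$

Independence gives $EU^+=0$ and $E(U^+)^2=\theta$. Integration by parts gives

$$E\{w'(y-\mu)U^+\}=E\{c_\pi'\,D\phi(y^+)\,\Sigma_\pi w\}=E\operatorname{tr}\{D\phi(y^+)\Lambda\}=\theta,$$

where $D\phi$ is the Jacobian. Thus $w'y-U^+$ has variance $Var(\tilde m)-\theta$. The nonrandomized estimator $w'y-E(U^+\mid y,\pi)$ has the same mean and no larger variance, so it dominates $\tilde m$. ∎

### A.3 Proof of Theorem 3.2

The functional $\Delta$ is convex, so (6) gives

$$\Delta(u^*)\le\Big(1-\frac1L\Big)\Delta(u_0)+\frac1{L^2}\sum_{j=1}^L\Delta(L^{-2}u_j). \tag{14}$$

We bound the two terms separately. Note that $L\le n$. As $\kappa\to0$ we have $L\to\infty$, and eventually $1/n\le\kappa\le e^{1-L}$.

**Lemma A.4** *Under Assumptions 1 to 3, for all sufficiently small $\kappa$,*

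$$\sum_{j=1}^L\Delta(L^{-2}u_j)\le-c\,nL^{-2}(1+\nu)^{-3}.$$

**Proof** The expected number of ineligible times in $A$ is at most $3Ln/T+3Ln^2/T\le6Ln\kappa$. If $k<n/4$, that number plus one exceeds $n/2$. Markov's inequality gives $P(k<n/4)\le14L\kappa\le1/2$.

Condition on an $A$ with $k\ge n/4$, and fix $j$. Eligible times are more than $3L$ apart, so the times $t_i+lj$, for $i\le2k$ and $0\le l\le3$, are distinct. Define

$$\eta_l=k^{-1/2}\big(\epsilon_{t_i+lj}-\epsilon_{t_{i+k}+lj}\big)_{i=1}^k,\qquad 0\le l\le3,$$

and write $D_l=\delta_l+\eta_l$ for $l=1,2,3$. Then

$$\|L^{-2}u_j\|^2-2L^{-2}\underline\epsilon'u_j=-2kL^{-2}\big(\eta_0'G-L^{-2}\|G\|^2\big). \tag{15}$$

*Step 1: averaging over signs.* The vectors $\delta_l$ are independent of the errors. Exchanging the design points at $t_i+lj$ and $t_{i+k}+lj$, for all $i\le k$, reverses $\delta_l$ and leaves the other two unchanged. It also preserves the law of the order. We may therefore average (15) over the eight choices of signs $\pm\delta_l$.

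Putting the two fractions over a common denominator gives

$$\tfrac12\{g(\eta_l+\delta_l)+g(\eta_l-\delta_l)\}=\omega_l\tilde\eta_l,$$

where

$$\omega_l=\frac12\sum_\pm\frac1{1+\|\eta_l\pm\delta_l\|^2},\qquad \tilde\eta_l=\eta_l-\frac{2(\delta_l'\eta_l)\,\delta_l}{1+\|\delta_l\|^2+\|\eta_l\|^2}.$$

Put $\omega=\omega_1\omega_2\omega_3$ and $F=(\eta_0'\tilde\eta_1)(\tilde\eta_2'\tilde\eta_3)$. The sign average of $\eta_0'G$ is $\omega F$. Since $\|g(v)\|^2\le(1+\|v\|^2)^{-1}$, the sign average of $\|G\|^2$ is at most $\omega$. So the sign average of (15) is at most

$$-2kL^{-2}\,\omega\,(F-L^{-2}). \tag{16}$$

*Step 2: the size of $\omega$.* Let

$$\Pi=\prod_{l=1}^3(1+\|\delta_l\|^2),\qquad Z=1+\max_{0\le l\le3}\|\eta_l\|.$$

Each $\|\eta_l\|^2$ is an average of squared error differences, so $EZ^{12}\le C$. By convexity, $\omega_l\ge(1+\|\delta_l\|^2+\|\eta_l\|^2)^{-1}$. Also

$$1+\|\delta_l\|^2\le2(1+\|\eta_l\pm\delta_l\|^2)(1+\|\eta_l\|^2).$$

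These two inequalities give

$$Z^{-6}\le\Pi\,\omega\le8Z^6. \tag{17}$$

*Step 3: the size of $F$.* In this step we also condition on the $\delta_l$, and all bounds are uniform in them. We have $\|\tilde\eta_l-\eta_l\|\le2|\delta_l'\eta_l|/\|\delta_l\|$, read as zero if $\delta_l=0$. Since $\|Cov(\eta_l)\|\le C/k$,

$$\|\tilde\eta_l\|\le3\|\eta_l\|,\qquad E\|\tilde\eta_l-\eta_l\|^2\le C/k.$$

Because $t_{i+k}-t_i>3Lk$, the products $\eta_0'\eta_1$ and $\eta_2'\eta_3$ have mean $2\gamma_j+O(1/k)$. By (11) their variances are $O(1/k)$. The Cauchy–Schwarz inequality now gives $E|F-4\gamma_j^2|\le Ck^{-1/2}$.

We also have $|F-4\gamma_j^2|\le CZ^4$. Splitting at $Z=k^{1/16}$ and using $EZ^{12}\le C$ yields

$$E\big(Z^6|F-4\gamma_j^2|\big)\le Ck^{-1/8}.$$

Together with (17) and $EZ^{-6}\ge1/EZ^6\geq c$, this shows that

$$E\{\omega(F-L^{-2})\mid A,\delta_1,\delta_2,\delta_3\}\ge\Pi^{-1}\big(c\gamma_j^2-Ck^{-1/8}-CL^{-2}\big). \tag{18}$$

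*Step 4: summing over lags.* Given $A$, the law of $\Pi$ is the same for every $j$, since it is built in the same way from $6k$ distinct times in $B$. Moreover $E(\|\delta_l\|^2\mid A)\le4T\nu/(T-n)\le8\nu$. The function $1/(v_1v_2v_3)$ is convex on the positive orthant, so

$$E(\Pi^{-1}\mid A)\ge(1+8\nu)^{-3}.$$

The sum over $j\le L$ of the bracket in (18) is

$$c\sum_{j\le L}\gamma_j^2-CLk^{-1/8}-C/L.$$

For small $\kappa$ this exceeds a positive constant, because $\sum_{j\le L}\gamma_j^2\ge1/M-C/L$ and $k\ge e^{L-1}/4$. Insert these bounds into (16) and use $P(k\ge n/4)\ge1/2$. ∎

**Lemma A.5** *Under Assumptions 1 and 2, $\Delta(u_0)\le CnL^{-6}(1+\nu)^{-3}$.*

**Proof** Put $S=V'V+(n/L)I$ and $b=V'\underline\epsilon$. On $\mathcal E$,

$$\|u_0\|^2-2\underline\epsilon'u_0\le(\hat a-b)'S^{-1}(\hat a-b)-b'S^{-1}b.$$

Since $\|S^{-1}\|\le L/n$, parts (a) and (b) of Lemma A.2 give

$$\Delta(u_0)\le CnL^2\kappa(1+\nu)^2-E\big(\mathbf 1_{\mathcal E}\,b'S^{-1}b\big). \tag{19}$$

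If $\nu\le L^4$, the right side is at most $CnL^{22}\kappa(1+\nu)^{-3}$. This suffices, because $L^{28}\kappa$ is bounded.

Suppose $\nu>L^4$. On $\mathcal E$ we have $\|\underline\epsilon\|\ge\sqrt{T\nu}-\sqrt{TL}\ge\frac12\sqrt{T\nu}$. As $E\|\underline\epsilon\|^{12}\le CT^6$, it follows that $P(\mathcal E)\le C\nu^{-6}$.

On $\mathcal E$ we also have $|\hat\gamma_j|\le L$. Since $\|VS^{-1}\|\le\frac12\sqrt{L/n}$, this gives $\|u_0\|\le\sqrt n\,L^2$. By Hölder's inequality and $E\|J\underline\epsilon\|^{12}\le Cn^6$,

$$\Delta(u_0)\le CnL^4P(\mathcal E)^{11/12}\le CnL^4\nu^{-11/2}\le CnL^{-6}\nu^{-3}.$$

This proves the lemma. ∎

**Part (i).** The vector $u^*$ is bounded and satisfies the conditions of Lemma A.1, so the two biases are equal. By (14) and Lemmas A.4 and A.5,

$$\Delta(u^*)\le n(1+\nu)^{-3}\big(CL^{-6}-cL^{-4}\big).$$

For small $\kappa$ the bracket is at most $-cL^{-4}/2$. Lemma A.1 now gives (8). ∎

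**Part (ii).** Suppose $\tilde m-U$ dominates under every law in $\mathcal F$. Then no law in $\mathcal F$ has zero variance. Each has a spectral density, so each $\Sigma$ is nonsingular. Choose a sequence in $\mathcal F$ along which $\Sigma\to\sigma^2I$, and use the notation of (13).

If $\sigma>0$, the Gaussian densities converge pointwise. By Fatou's lemma, $U$ satisfies the inequality in Lemma A.3 at $\Sigma=\sigma^2I$. Part (a) of that lemma gives $U=0$ almost everywhere.

If $\sigma=0$, then $E_\mu U^2\le4\|\Sigma\|\|w\|^2\to0$ uniformly in $\mu$. Integrate over $\mu$ in an open ball $\mathcal B$. For each $\pi$, with $\zeta\sim N(0,\Sigma_\pi)$, we get

$$\int U(y,\pi)^2\,P(y-\zeta\in\mathcal B)\,dy\to0.$$

The probability tends to one for $y\in\mathcal B$. Fatou's lemma shows that $U=0$ almost everywhere on $\mathcal B$, and $\mathcal B$ is arbitrary.

In both cases the strict inequality in (2) fails, a contradiction. ∎

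### A.4 Proof of Theorem 3.3

**Upper bounds.** With probability tending to one, $\tilde m$ is defined and $n_0<n$. The standard local linear variance calculation (Fan and Gijbels 1996) gives $Th\|w\|^2\to\int K^2/f(x)$ in probability. Hence $ns^2=\|w\|^2(1+o_p(1))$. The mean off-diagonal entry $\bar\gamma$ of $\Sigma$ is $O(1/T)$, so

$$Var(\tilde m)=\gamma_0\|w\|^2+\bar\gamma(1-\|w\|^2)=\|w\|^2(\gamma_0+o_p(1)).$$

By Lemma A.1 it is enough to show that $\Delta(u^*)/n\le\sigma_*^2-\gamma_0+o_p(1)$.

Clearly $\nu=O_p(1)$. We claim that $\tau=o_p(1)$. A step function $m_0$ with finitely many jumps is constant on all but a bounded number of the $r$ groups. Thus $\|Q\underline m_0\|^2/T\to0$. By the law of large numbers,

$$\tau\le2\int(m-m_0)^2f+o_p(1).$$

The integral can be made arbitrarily small, which proves the claim.

Since $\|u_j\|^2\le n$ for $j\geq1$, the last term of (14) is $O(nL^{-3})$. The first term on the right of (19) is $o_p(n)$. Further, $0\le b'S^{-1}b\le\|J\underline\epsilon\|^2$ and $P(\mathcal E^c)\le(\nu+\gamma_0)/L=o_p(1)$. By the Cauchy–Schwarz inequality, removing $\mathbf 1_{\mathcal E}$ from (19) costs $o_p(n)$.

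Take any fixed finite vector $\beta$, padded with zeros to length $L$. Then $b'S^{-1}b\ge2\beta'b-\beta'S\beta$. Parts (a) and (c) of Lemma A.2 therefore give

$$\frac{\Delta(u^*)}n\le E\Big\{\epsilon_0-\sum_{j\geq1}\beta_j(\epsilon_{-j}+\epsilon_j)\Big\}^2-\gamma_0+o_p(1).$$

The autocovariances are symmetric, so by convexity the infimum defining $\sigma_*^2$ may be taken over symmetric coefficients. This proves (9).

For $\hat m$, Lemma A.2(a) gives $E|a|\ge|E\underline\epsilon'V_1|-C=2n|\gamma_1|+o_p(n)$. By the Cauchy–Schwarz inequality and Lemma A.2(c),

$$\frac1nE\frac{a^2}{\|V_1\|^2}\ge\frac{(E|a|)^2}{nE\|V_1\|^2}\ge\frac{2\gamma_1^2}{\gamma_0+\gamma_2}+o_p(1).$$

For AR(1) errors, $\gamma_0-2\gamma_1^2/(\gamma_0+\gamma_2)=\sigma_e^2/(1+\rho^2)$. The bound follows from (7).

**Lower bound.** We may assume $\sigma_*>0$. In (13) the Fisher information for $\mu$ is $E\Sigma_\pi^{-1}$. This matrix is invariant under relabeling, so it acts as a scalar $\alpha$ on vectors with zero sum.

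The number $1/(\Sigma^{-1})_{tt}$ is the error variance in predicting $\epsilon_t$ from the other sample errors, and so it is at least $\sigma_*^2$. Hence

$$(T-1)\alpha\le\operatorname{tr}\Sigma^{-1}\le T/\sigma_*^2.$$

An estimator with the bias of $\tilde m$ is unbiased for $w'\mu$. Apply the Cramér–Rao inequality in the direction $v$ with entries $w_i-1/T$. The variance is at least

$$\frac{(w'v)^2}{\alpha\|v\|^2}=\frac{\|w\|^2-1/T}{\alpha},$$

which proves (10). ∎
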